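# Bootstrap kernel density estimation with small re-sample sizes: approximations of arbitrary polynomial order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximal deviation of a kernel density estimator from its mean over a compact interval. The bandwidth is $h\asymp n^{-\delta}$ and the re-sample size is $m\ge n^{\nu}$, where $0<\delta<\nu<1$. The kernel is infinitely differentiable with compact support, and the density is continuous and positive near the interval. For every fixed $k$ and $\varepsilon>0$, an explicit linear combination of bootstrap distributions with re-sample sizes $m,\dots,km$ approximates the law of the studentized maximal deviation with unconditional error $O(n^{\varepsilon}(mh)^{-k})$. Conditionally on the data, the error increases by at most $n^{-1/2+\varepsilon}$ with high probability. With an independent pilot sample of size $O(m)$, we also obtain a randomized confidence band for the mean of the estimator whose coverage error is $O(n^{\varepsilon}(mh)^{-k})$.

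Keywords: Kernel, bootstrap, maximal deviation, extrapolation, asymptotic expansion.

## 1 Introduction

Consider i.i.d. observations $X_1,\dots,X_n$ with distribution $F$ and density $f$, and the kernel estimator $f_n(t)=(nh)^{-1}\sum_{i\le n}K((t-X_i)/h)$. Uniform inference about $f$ on an interval requires the law of the maximal deviation of $f_n$. Its extreme-value limit (Bickel and Rosenblatt (1973), Konakov and Piterbarg (1984)) is approached only logarithmically, whereas the bootstrap has error $(nh)^{-1/2}$ up to logarithms (Hall (1991)). Motivated by very large data sets, Mojirsheibani (2021) showed that re-samples of size $m=n^\nu$ still give a polynomial rate, with unspecified exponents.

The best bound we know for such re-samples is $(mh)^{-1/2}$, up to logarithms. It comes from strong approximation (Komlós et al. (1975), Rio (1994)) and Gaussian anti-concentration (Chernozhukov et al. (2014)). The recent bounds for arbitrary covariance matrices of Chernozhukov et al. (2026) and Lopes and Masini (2026) are also of square-root order; see Cattaneo et al. (2026) for bootstrap couplings. Edgeworth expansions for bootstrap bands were considered by Hall (1993). Koike (2024) proved second-order expansions for high-dimensional maxima, assuming an invertible covariance matrix and Stein kernels. We know of no expansion of every order for the maximal deviation over an interval.

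This paper proves such an expansion for smooth, compactly supported kernels and continuous positive densities, when $mh$ grows at least like a power of $n$. For the ordinary studentized small-sample bootstrap, it improves the unconditional error from $(mh)^{-1/2}$ to $n^\varepsilon(mh)^{-1}$. Extrapolation then gives any prescribed power of $(mh)^{-1}$.

Extrapolation over re-sample sizes is due to Bickel and Yahav (1988); see also Bickel et al. (1997), Bertail (1997) and Bickel and Sakov (2002). Our extrapolation over the size of the original sample is a generalized jackknife (Schucany et al. (1971)). The proof uses the smooth maximum as in Chernozhukov et al. (2013), expansions for smooth functions in the spirit of Götze and Hipp (1978), and divided differences as in Ancona and Letendre (2021). We bound the coefficients of the expansion through the boundedness of probabilities, an idea taken from the polynomial method of Chen et al. (2024). The new step is to show that the distribution function of the supremum is, to any polynomial accuracy, a polynomial in $1/m$ and in the sampling distribution.

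## 2 Main results

### 2.1 The setup and the background

Fix $a<b$. We use two assumptions.

**Assumption (A).** The density $f$ is continuous and positive on a neighborhood of $[a,b]$.

**Assumption (B).** The kernel $K$ is infinitely differentiable, vanishes outside $[-1,1]$, and has integral one.

The kernel may take negative values, and any other compact support can be absorbed into $h$. Put $\lambda=\int K^2$ and $b_n=\sup_{[a,b]}|Ef_n-f|$.

For $N\le n$, let $F_N$ and $f_N$ be the empirical distribution and the kernel estimator based on $X_1,\dots,X_N$. Let $f_{mN}$ be the kernel estimator based on $m$ independent draws from $F_N$. All estimators use the same $h$. Define

$$M_n=\sup_{[a,b]}\frac{\sqrt{nh}\,|f_n-Ef_n|}{\sqrt f},\qquad \widehat M_n=\sup_{[a,b]}\frac{\sqrt{nh}\,|f_n-Ef_n|}{\sqrt{f_n}},$$

$$M_{mN}=\sup_{[a,b]}\frac{\sqrt{mh}\,|f_{mN}-f_N|}{\sqrt{f_N}},\qquad \widehat M_{mN}=\sup_{[a,b]}\frac{\sqrt{mh}\,|f_{mN}-f_N|}{\sqrt{f_{mN}}}.$$

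A ratio is $+\infty$ when its radicand is not positive. We omit the usual extreme-value normalization, since a common increasing affine map does not change Kolmogorov distances. The result to be improved is the following.

**Theorem 1** (Mojirsheibani (2021)). *Suppose that $f^{1/2}$ is positive and Lipschitz on $[a,b]$ and that $f$ has $\beta\ge1$ bounded derivatives near $[a,b]$. Let $K$ be a compactly supported $C^1$ kernel whose moments of orders $1,\dots,\beta$ vanish. If $h=n^{-\delta}$ and $m=n^\nu$, with $(1+2\beta)^{-1}<\delta<1/3$ and $\delta<\nu<1$, then for some $c,c'>0$*

$$\sup_x|P\{\widehat M_{mn}\le x\}-P\{\widehat M_n\le x\}|=O(n^{-c}(\log n)^{3/2})+O(n^{-c'}),$$

*and the same holds for $M_{mn}$ and $M_n$.*

Let $L_{m,N}$ and $\widehat L_{m,N}$ be the conditional distribution functions of $M_{mN}$ and $\widehat M_{mN}$ given the data. For fixed $k\ge1$, put

$$v_i=\prod_{i'\ne i}\frac{m/n-1/i'}{1/i-1/i'},\qquad w_j=\prod_{j'\ne j}\frac{j}{j-j'},\qquad \widehat R(x)=\sum_{i,j=1}^k v_iw_j\,\widehat L_{im,\,jN}(x),\tag{1}$$

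where the products run over $\{1,\dots,k\}$. Define $R$ in the same way from $L$. The weights are bounded. They are the Lagrange weights that extrapolate from the points $1/(im)$ to $1/n$, and from the points $1/(jN)$ to $0$. We call a quantity *negligible* if it is $O(n^{-D})$ for every $D$.

**Theorem 2.** *Suppose that (A) and (B) hold, $h\asymp n^{-\delta}$ and $0<\delta<\nu<1$. Fix $k\ge1$ and $\varepsilon>0$. Then, uniformly over integers $n^\nu\le m\le N\le n/k$,*

*(i)* $\displaystyle\sup_x|E\widehat R(x)-P\{\widehat M_n\le x\}|=O\big(n^\varepsilon(mh)^{-k}\big)$,

*(ii)* $\displaystyle\sup_x|ER(x)-P\{M_n\le x\}|=O\big(n^\varepsilon\{(mh)^{-k}+b_n\}\big)$.

*Moreover, outside an event of negligible probability,*

*(iii)* $\displaystyle\sup_x|\widehat R(x)-E\widehat R(x)|\le n^\varepsilon N^{-1/2}$,

*(iv)* $\displaystyle\sup_x\Big|\sum_{i=1}^kv_i\widehat L_{im,n}(x)-\widehat L_{n,n}(x)\Big|\le n^\varepsilon(mh)^{-k}$,

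*and (iii) and (iv) also hold without the hats.*

For $k=1$ and $N=n$, parts (i) and (ii) bound exactly the two distances in Theorem 1. The first is $O(n^{-(\nu-\delta)+\varepsilon})$, for every $0<\delta<\nu<1$. The second has an extra term because $M_n$ is normalized by $f$ rather than by $Ef_n$. Under the conditions of Theorem 1, $b_n=O(h^\beta)$ is polynomially smaller than $(nh)^{-1/2}$.

For larger $k$, the rate in (i) exceeds any given power of $n$. With $N=\lfloor n/k\rfloor$ and $k(\nu-\delta)\ge1/2$, parts (i) and (iii) give the conditional rate $n^{-1/2+\varepsilon}$. Part (iv) shows that small re-samples reproduce the full-size bootstrap to any polynomial accuracy.

### 2.2 Preliminary results

Assume (A) and (B). Fix $\gamma$ with $0<25\gamma<\min(\delta,\nu-\delta)$, and put

$$\rho=n^{-\gamma},\qquad m_0=\lceil\rho^{-24}/h\rceil .$$

Throughout, $n$ is large, so that $h\le\rho^{24}$ and $m_0\le n^\nu$. In this subsection $m$ and $N$ range over $[m_0,n]$. Constants $c,C$ may depend on the model and on fixed parameters such as $\gamma$ and orders of expansion. Bounds are uniform in everything else.

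For $t\in\mathcal T=[a/h,b/h]$, write $K_t(x)=K(t-x/h)$. For a probability measure $Q$, put $q(t)=h^{-1}\int K_t\,dQ$, and write $q_F$ when $Q=F$. Then $q_F(t)=Ef_n(ht)=f(ht)+o(1)\ge c$, and each derivative of $q_F$ is bounded.

Let $\xi_1,\dots,\xi_m$ be i.i.d. from $Q$. Let $s=\pm(mh)^{-1/2}$, so that $|s|\le\rho^{12}$. For $\iota\in\{0,1\}$ and $\sigma>-1$, define

$$Y(t)=s\sum_{i\le m}\{K_t(\xi_i)-hq(t)\},\qquad T(t)=\frac{(1+\sigma)Y(t)}{\sqrt{q(t)+\iota sY(t)}},$$

$$H(Q,m,\sigma)=P\Big\{\sup_{\mathcal T}|T|\le u\Big\}.$$

The dependence of $H$ on $u$ and $\iota$ is suppressed. It does not depend on the sign of $s$. For $\iota=1$ we have $H(F_N,m,0)=\widehat L_{m,N}(u)$ and $H(F,n,0)=P\{\widehat M_n\le u\}$. For $\iota=0$ we have $H(F_N,m,0)=L_{m,N}(u)$.

Next, fix $p_0$ and let $\mathbf t$ be a set of $p\le p_0$ points of $\mathcal T$. Split it into *clusters* at the gaps larger than $2$. For a function $y$, let $\Lambda y\in\mathbb R^p$ list the divided differences $y[t_1],y[t_1,t_2],\dots,y[t_1,\dots,t_{p'}]$ of every cluster $t_1<\dots<t_{p'}$. For $z\in\mathbb R^p$, let $\mathcal Iz$ be, on the convex hull of each cluster, the Newton polynomial with the corresponding coefficients from $z$. Then $\Lambda\mathcal Iz=z$, and $\mathcal I\Lambda y=y$ on $\mathbf t$. With norms taken over these hulls,

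$$|\Lambda y|\le C\|y\|_{C^{p_0}},\qquad \|\mathcal Iz\|_{C^{p_0}}\le C|z|.\tag{2}$$

The constants do not depend on the spacing of the points. Write $\Lambda K(x)$ for $\Lambda$ applied to $t\mapsto K_t(x)$.

We shall impose two conditions on $Q$:

$$|Q(I)-F(I)|\le\rho^{10}h\quad\text{for all intervals }I\subset[a-h,b+h]\text{ of length at most }2h,\tag{3}$$

$$\int\{1-\cos(\theta\cdot\Lambda K(x))\}\,dQ(x)\ge c_0h\min(|\theta|^2,1).\tag{4}$$

Call $x\mapsto g(x/h)$ *local* if $|g|,|g'|\le C$ and $g$ vanishes outside a subinterval of $[a/h-1,b/h+1]$ of length at most $C$. The functions $K_t$, their $t$-derivatives, the coordinates of $\Lambda K$, and products of these are local. Under (3), integration by parts gives, for local functions,

$$\int|g(x/h)|\,dQ\le Ch,\qquad\Big|\int g(x/h)\,d(Q-F)\Big|\le C\rho^{10}h.\tag{5}$$

In particular, $\|q-q_F\|_{C^j(\mathcal T)}=O(\rho^{10})$ for each $j$.

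**Lemma 1.** *There is $c_0>0$ such that $F$ satisfies (4), with $4c_0$ in place of $c_0$, for all $\mathbf t$ and $\theta$. Given a set $\mathcal V\subset\mathcal T$ of at most $n$ points, let $\mathcal Q$ be the class of $Q$ that satisfy (3), and satisfy (4) whenever $\mathbf t\subset\mathcal V$ and $n^{-1}\le|\theta|\le\exp(\log^2n)$. Then $F\in\mathcal Q$, and $P\{F_N\notin\mathcal Q\}$ is negligible.*

PROOF. Consider one cluster, translated so that $0=t_1\le\dots\le t_{p'}\le2p_0$. Allow coincident points, so that the set of configurations is compact. For a unit vector $\theta$, put $g(y)=\sum_j\theta_jK(\cdot-y)[t_1,\dots,t_j]$.

This is the convolution of $K(-\,\cdot)$ with a compactly supported distribution. That distribution is nonzero, since it maps the Newton polynomial with coefficients $\theta$ to $1$. Both factors have nonzero entire Fourier transforms, so $g\not\equiv0$. As $g$ has compact support, $g'\not\equiv0$.

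By continuity and compactness, $\sup|g'|\ge c$ and $|g'|,|g''|\le C$, uniformly in $\theta$ and the points. Hence $c\le|g'|\le C$ on some interval of length $c$, after decreasing $c$. Changing variables on that interval gives $\int\{1-\cos(\omega g(y))\}dy\ge c\min(\omega^2,1)$ for all real $\omega$. Different clusters give functions with disjoint supports. Choosing the cluster that carries the largest part of $\theta$, and using $f\ge c$, proves the first claim.

By Bernstein's inequality, the bound in (3), halved, fails for $F_N$ and a given interval of length $O(h)$ with probability at most $2\exp(-cNh\rho^{20})\le2\exp(-c\rho^{-4})$. It suffices to check intervals with endpoints on a grid of mesh about $n^{-2}$.

For fixed $\mathbf t$ and $\theta$, the variables $\{1-\cos(\theta\cdot\Lambda K(X_i))\}/\min(|\theta|^2,1)$ lie in $[0,C]$ and have mean at least $4c_0h$. Their average is below $2c_0h$ with probability at most $e^{-cNh}$. Both sides of (4) are $C$-Lipschitz in $\theta$, and the right side is at least $c_0hn^{-2}$. It therefore suffices to check an $n^{-4}$-net of values of $\theta$. There are $\exp(O(\log^2n))$ pairs $(\mathbf t,\theta)$ to check, so a union bound applies. □

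Define $u_0>0$ by $\exp\{-u_0^2/(2\lambda)\}=h\rho^{-1/10}$.

**Lemma 2.** *Let $Q$ satisfy (3), let $|\sigma|\le2\rho^{10}$, and fix $j$. One can construct a centered Gaussian process $Z$ with covariance $h^{-1}\int K_tK_{t'}\,dQ$ such that, with $\bar Z=Z/\sqrt{q_F}$ and outside an event of negligible probability,*

$$\|T\|_{C^j(\mathcal T)}\le C\log n,\qquad \sup_{\mathcal T}|T-Y/\sqrt{q_F}|+\sup_{\mathcal T}|T-\bar Z|\le\rho^9.\tag{6}$$

*Furthermore, $H(Q,m,\sigma)$ is negligible for $u\le u_0$, and*

$$\exp\{-z^2/(2\operatorname{Var}\bar Z(t))\}\le h\rho^{-1/9}\qquad(|z|\ge u_0-1,\ t\in\mathcal T).\tag{7}$$

PROOF. Each derivative of $Y$ is a sum of independent centered terms bounded by $C|s|$, with total variance $O(1)$. It is also deterministically $Cn$-Lipschitz. Bernstein's inequality on a grid of mesh $n^{-2}$ gives $\|Y\|_{C^j}\le\log n$ outside an event of negligible probability. With (5), this bounds $\|T\|_{C^j}$ and gives $T-Y/\sqrt{q_F}=O(\rho^{10}\log n)$.

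By Komlós et al. (1975), the uniform empirical process $\alpha_m$ and a Brownian bridge $B$ can be constructed so that

$$P\{\sup|\alpha_m-B|>m^{-1/2}(c_1\log m+x)\}\le c_2e^{-c_3x}\qquad(x>0),$$

with absolute constants. Write $B(y)=W(y)-yW(1)$ for a Wiener process $W$. Represent $Y(t)=\pm h^{-1/2}\int K_t\circ Q^{-1}\,d\alpha_m$, and set $Z(t)=\pm h^{-1/2}\int K_t\circ Q^{-1}\,dW$. The integrands have uniformly bounded variation. Thus $\sup|Y-Z|\le C|s|\log^2n+C\sqrt h\log n$ outside an event of negligible probability, which proves (6).

By (A) and (5), $\operatorname{Var}\bar Z(t)\to\lambda$ uniformly. This gives (7), and also $P\{|\bar Z(t)|>u_0+1\}\ge h\rho^{-1/11}$. Values of $Z$ on sets more than $2$ apart are independent. Hence, for $u\le u_0$, $H$ is at most $(1-h\rho^{-1/11})^{c/h}$ plus a negligible term. □

By a *polynomial* in $(Q,s,\sigma)$ we mean an expression

$$\sum_{i,j\le d}s^i\sigma^j\int\omega_{ij}\,dQ^{\otimes d},\qquad\sup|\omega_{ij}|\le n^C,\tag{8}$$

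with $d$ and $C$ independent of $n$, and Borel kernels $\omega_{ij}$ that do not depend on $(Q,s,\sigma)$. A quantity is *expandable* if, for every $D$, it is within $O(n^{-D})$ of such a polynomial. This property is preserved by products. When it holds uniformly in a parameter, it is also preserved by sums of $n^C$ terms and by integrals over sets of measure $n^C$. The polynomials integrated below are explicit, so measurability causes no difficulty.

For a smooth complex function $G$ on $\mathbb R^{d'}$, put $\|G\|_j=\sup_y\sum_{i_1,\dots,i_j}|\partial_{i_1}\cdots\partial_{i_j}G(y)|$.

**Lemma 3.** *Let $\mathbf k$ be a vector of local functions, and suppose that $\|G\|_j\le C_j\rho^{-3j}$ for all $j\ge0$. Suppose that neither depends on $(Q,s,\sigma)$. Then $E\,G\big(s\sum_{i\le m}\{\mathbf k(\xi_i)-\int\mathbf k\,dQ\}\big)$ is expandable over the measures $Q$ satisfying (3).*

PROOF. Say that an operator $\mathsf O$ is $O(x)$ if $\|\mathsf OG\|_j\le C'_jx\rho^{-3j}$ for all $j$ and every such $G$. These bounds multiply under composition. Convolution with a probability measure is $O(1)$. If the entries of an array $\mu$ are at most $x$ in modulus, then $\langle\mu,\partial^j\rangle=O(x\rho^{-3j})$.

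Let $\zeta=\mathbf k(\xi_1)-\int\mathbf k\,dQ$ and $\mu_j(Q)=h^{-1}E\zeta^{\otimes j}$. The entries of $\mu_j(Q)$ are polynomials in $Q$. By (5) they are bounded, and those of $\mu_2(Q)-\mu_2(F)$ are $O(\rho^{10})$.

Put $\mathsf MG(y)=EG(y+s\zeta)$; the quantity of interest is $\mathsf M^mG(0)$. Let $\mathsf P_z$ be convolution with the centered Gaussian law of covariance $z\mu_2(F)$. Its generator is $\mathsf A=\frac12\langle\mu_2(F),\partial^2\rangle=O(\rho^{-6})$. Put $\mathsf D=m(\mathsf M-\mathsf P_{1/m})$. Taylor's formula and $mhs^2=1$ give, for every fixed $\ell$,

$$\mathsf D=\tfrac12\langle\mu_2(Q)-\mu_2(F),\partial^2\rangle+\sum_{3\le j<\ell}\frac{s^{j-2}}{j!}\langle\mu_j(Q),\partial^j\rangle-\sum_{2\le j<\ell}\frac{m^{1-j}}{j!}\mathsf A^j+O(n\rho^{9\ell}).\tag{9}$$

Taking $\ell$ large shows that $\mathsf D=O(\rho^3)$.

All these operators commute. Apply Taylor's formula to $z\mapsto\{(1-z)\mathsf P_{1/m}+z\mathsf M\}^m$ on $[0,1]$. The operator in braces is convolution with a probability measure, so for every fixed $\ell'$

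$$\mathsf M^m=\sum_{j<\ell'}\binom mjm^{-j}\,\mathsf D^j\,\mathsf P_{1-j/m}+O(\rho^{3\ell'}).\tag{10}$$

Finally, $\mathsf P_{1-j/m}=\mathsf P_1\sum_{i<\ell}(-j\mathsf A/m)^i/i!+O(\rho^{18\ell})$. Insert this and (9) into (10), and note that $\binom mjm^{-j}$ is a polynomial in $1/m=hs^2$. The result is a polynomial of the form (8). Its error is $O(n^{-D})$ once $\ell'$ and then $\ell$ are large enough. □

The next lemma is the main step.

**Lemma 4.** *For every $A\ge1$ there is a class $\mathcal Q$ as in Lemma 1 with the following property. For every $u$ and $\iota$ there is a real polynomial $\pi$ of the form (8), with $1/m$ in place of $s$, such that*

$$|H(Q,m,\sigma)-\pi(Q,1/m,\sigma)|\le Cn^{-A}\qquad(Q\in\mathcal Q,\ m_0\le m\le n,\ |\sigma|\le\rho^{10}).$$

*The degree and the constants do not depend on $u$.*

PROOF. For $u\le u_0$ take $\pi=0$. Let $u>u_0$. In Steps 1–5 we allow $|\sigma|\le2\rho^{10}$.

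*Step 1: interpolation.* Choose an integer $J\ge4A/\gamma$ and put $\eta=\rho^{1/(20J)}$. Then choose an integer $r$ with $\eta^r\le n^{-A-2}$, and put $p_0=2Jr$. Divide $\mathcal T$ into closed intervals $I$ of equal length in $[\eta,2\eta]$. Let $\mathcal V$ consist of $r$ equally spaced interior points of each $I$, dividing it into $r+1$ equal parts. This determines $\mathcal Q$. We call the event (6), with $j=p_0$, the *good event*.

Add independent errors to the values $T(t)$, $t\in\mathcal V$. Each error is $n^{-A-2}$ times a variable with a fixed smooth density on $[-1,1]$. On each $I$, interpolate the $r$ perturbed values by a polynomial of degree less than $r$. On the good event, this polynomial is within $e_n=n^{-A-1}$ of $T$ throughout $I$.

Let $E_I$ be the event that its modulus exceeds $u$ somewhere on $I$. Put $\mathcal N=\sum_I1_{E_I}$ and $\widetilde H(\sigma)=P\{\mathcal N=0\}$. Since $u\ge2$, we have for $|\sigma|\le\rho^{10}$, up to negligible terms,

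$$\widetilde H(\sigma+e_n)\le H(Q,m,\sigma)\le\widetilde H(\sigma-e_n).\tag{11}$$

*Step 2: truncated inclusion–exclusion.* Subdivide each $I$ into equal pieces of length between $\sqrt\rho$ and $2\sqrt\rho$. Let $\mathcal G$ be the resulting grid, including all endpoints. On the good event, linear interpolation gives

$$\sup_I|T|\le\max_{\mathcal G\cap I}|T|+C\rho\log n.\tag{12}$$

Let $\tau=\rho\log^2n$. Choose a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $y\in\mathbb R^{\mathcal G}$, put

$$\Psi(y)=\rho\log\sum_{t\in\mathcal G}2\cosh\frac{y(t)}{\rho\sqrt{q_F(t)}},\qquad\chi(y)=\psi\Big(\frac{\Psi(y)-u}{\tau}\Big).$$

Then $0\le\Psi(y)-\max_{\mathcal G}|y/\sqrt{q_F}|\le C\rho\log n$. The $j$th derivative of $\log\sum e^{y_i}$ is a fixed linear combination of tensor products of diagonal arrays whose entries sum to one. Hence $\|\chi\|_j\le C_j\rho^{-j}$.

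On the good event, $\mathcal N=0$ implies $\chi(Y)=1$. Bonferroni's inequalities therefore give, up to a negligible term,

$$\Big|\widetilde H(\sigma)-\sum_{|S|<2J}(-1)^{|S|}E\Big[\chi(Y)\prod_{I\in S}1_{E_I}\Big]\Big|\le E\Big[\chi(Y)\binom{\mathcal N}{2J}\Big],\tag{13}$$

where $S$ runs over sets of intervals. We show that the right side is $O(n^{-A})$.

Call $t\in\mathcal G$ *critical* if $\big||\bar Z(t)|-u\big|\le3\tau$. On the good event, if $\chi(Y)>0$ and $E_I$ occurs, then $I$ contains a critical point, by (6) and (12). Let $\mathcal N_1$ and $\mathcal N_2$ count the odd-numbered and even-numbered intervals that contain a critical point. On the good event with $\chi(Y)>0$, we have $\mathcal N\le2\max(\mathcal N_1,\mathcal N_2)$, and so

$$\binom{\mathcal N}{2J}\le C\sum_{i=1,2}\Big\{\binom{\mathcal N_i}{J}+\binom{\mathcal N_i}{2J}\Big\}.\tag{14}$$

Consider a cluster of $p\le2J$ grid points that are at least $\eta$ apart. Lemma 1, the inequality $1-\cos x\le x^2/2$, and (5) show that the eigenvalues of $\operatorname{Cov}(\Lambda Z)$ are at least $c$. The map from values to divided differences is triangular, with determinant $\prod_{i<j}(t_j-t_i)^{-1}$. Thus the covariance matrix of $(\bar Z(t_i))_{i\le p}$ has determinant at least $c\eta^{p^2}$.

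For a positive definite matrix, $z^{\top}\Sigma^{-1}z\ge z_1^2/\Sigma_{11}$. By (7), all $p$ points are therefore critical with probability at most $C\tau^p\eta^{-p^2/2}h\rho^{-1/9}$. There are at most $Ch^{-1}\rho^{-p/2}$ such clusters. The sum of their probabilities is at most

$$C(\log n)^{2p}\rho^{\,p/2-p/20-1/9}\le C\rho^{p/4}.$$

Distinct clusters are independent. Summing over the possible cluster sizes gives $E\binom{\mathcal N_i}{j}\le C\rho^{j/4}$ for $j\le2J$. Off the good event we use $\mathcal N\le n$. By (14), the right side of (13) is $O(\rho^{J/4})=O(n^{-A})$.

The sum in (13) has $O(n^{2J})$ terms. We now show that each is expandable, uniformly in $S$ and $u$. For $S=\emptyset$ this is Lemma 3.

*Step 3: a Fourier representation.* Fix $S\ne\emptyset$, and let $\mathbf t$ be the $p=r|S|$ points of $\mathcal V$ in its intervals. Given $Y$, the probability of $\bigcap_{I\in S}E_I$ is a function of $\Lambda T$ that does not depend on $(Q,s,\sigma)$. Because of the added errors and (2), this function is smooth, with $j$th derivatives $O(n^{(A+2)j})$. Multiply it by $\psi(|z|^2/\log^4n)$ and call the product $g(z)$. On the good event, the added factor equals $1$ at $z=\Lambda T$.

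Solving the definition of $T$ for $Y$ gives $Y(t)=\phi(t,T(t))$, where

$$\phi(t,y)=\tilde y\sqrt{q(t)+\iota s^2\tilde y^2/4}+\iota s\tilde y^2/2,\qquad\tilde y=y/(1+\sigma),$$

and $\partial_y\phi>0$. Hence $\Lambda Y=\Theta(\Lambda T)$, where $\Theta(z)=\Lambda[\phi(\cdot,\mathcal Iz(\cdot))]$. In the coordinates given by the values at $\mathbf t$, the map $\Theta$ acts increasingly on each coordinate. It is thus a diffeomorphism onto an open set, with positive Jacobian.

Put $\Theta_0z=\Lambda[\sqrt{q_F}\,\mathcal Iz]$. By (2), this linear map and its inverse $z\mapsto\Lambda[\mathcal Iz/\sqrt{q_F}]$ are bounded. For $|z|\le2\log^2n$, the square root in $\phi(\cdot,\mathcal Iz)$ equals $\sqrt{q_F}\sqrt{1+\kappa}$, where

$$\kappa=\frac1{q_F}\Big\{q-q_F+\frac{\iota s^2(\mathcal Iz)^2}{4(1+\sigma)^2}\Big\}.$$

The function $\kappa$ and its derivatives in $(t,z)$ of any fixed order are $O(\rho^{10})$. Together with (2), this has two consequences on that ball.

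(a) The map $\Theta-\Theta_0$ and its derivatives of any fixed order are $O(\rho^9)$.

(b) The entries of $\Theta(z)$ and $\Theta'(z)$ are expandable. To see this, truncate the power series of $\sqrt{1+\kappa}$ and $(1+\sigma)^{-1}$. Each $q(t)$ is linear in $Q$, and $\Lambda$ combines point values with coefficients at most $n^C$.

By (a), the function $g\circ\Theta^{-1}$, extended by zero, is smooth. It is supported in a ball of radius $C\log^2n$ and has $j$th derivatives $O(n^{(A+2)j})$. Its Fourier transform is

$$\Phi(\theta)=\int g(z)e^{-i\theta\cdot\Theta(z)}\det\Theta'(z)\,dz,\qquad|\Phi(\theta)|\le n^C(1+|\theta|)^{-p-1}.\tag{15}$$

Fourier inversion gives, up to a negligible term,

$$E\Big[\chi(Y)\prod_{I\in S}1_{E_I}\Big]=(2\pi)^{-p}\int\Phi(\theta)\varphi(\theta)\,d\theta,\qquad\varphi(\theta)=E\big[\chi(Y)e^{i\theta\cdot\Lambda Y}\big].\tag{16}$$

*Step 4: large frequencies.* By (15), the range $|\theta|>\exp(\log^2n)$ contributes a negligible amount. Suppose that $\rho^{-3}<|\theta|\le\exp(\log^2n)$.

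Write $Y=Y'+Y''$, where $Y'$ consists of the first $m'=\lceil\rho^4m\rceil$ summands. Each $Y'(t)$ has variance $O(\rho^4)$ and summands $O(\rho^{12})$. Bernstein's inequality gives $E\max_{\mathcal G}|Y'|^\ell\le C(\rho^2\log n)^\ell$ for fixed $\ell$. Replacing $\chi(Y''+Y')$ by its Taylor polynomial of degree $\ell-1$ at $Y''$ therefore changes $\varphi(\theta)$ by $O((\rho\log n)^\ell)$.

This Taylor polynomial is a sum of $O(n^\ell)$ bounded terms. Each depends only on $Y''$ and on fewer than $\ell$ of $\xi_1,\dots,\xi_{m'}$. Integrating out the others produces a factor of modulus at most $|\vartheta|^{m'-\ell}$, where $\vartheta=\int e^{is\theta\cdot\Lambda K}dQ$. Since $Q\{\Lambda K=0\}\ge1/2$, condition (4) gives

$$1-|\vartheta|^2\ge\frac12\int\{1-\cos(s\theta\cdot\Lambda K)\}\,dQ\ge\frac{c_0h}2\min(s^2|\theta|^2,1).$$

Consequently,

$$|\vartheta|^{m'-\ell}\le\exp\{-c\rho^4\min(|\theta|^2,mh)\}\le\exp(-c\rho^{-2}).$$

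As $\ell$ is arbitrary, $\varphi(\theta)$ is negligible, uniformly in this range. By (15), so is the contribution of this range to (16).

*Step 5: small frequencies.* Let $|\theta|\le\rho^{-3}$. Apply Lemma 3 with $\mathbf k=((K_t)_{t\in\mathcal G},\Lambda K)$ and $G(y,z)=\chi(y)e^{i\theta\cdot z}$. It shows that $\varphi(\theta)$ is expandable.

By (a), $\theta\cdot\{\Theta(z)-\Theta_0z\}=O(\rho^6)$ on the support of $g$. Truncating the exponential series in this quantity and using (b) shows that $\Phi(\theta)$ is expandable. Both statements are uniform in $\theta$, so (16) is expandable.

*Conclusion.* By (13), $\widetilde H$ is within $O(n^{-A})$ of a polynomial, which we may take to be real. For admissible $Q$ and $s$, this polynomial is bounded by $2$ on $|\sigma|\le2\rho^{10}$. Since its degree is bounded, its $\sigma$-derivative there is $O(\rho^{-10})=O(n)$. By (11), it is also within $O(n^{-A})$ of $H$ for $|\sigma|\le\rho^{10}$.

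This holds for both signs of $s$, and $H$ is even in $s$. We may therefore keep only the even powers of $s$. Substituting $s^2=1/(mh)$ completes the proof. □

### 2.3 Proof of Theorem 2

Choose $\gamma$ so small that also $25k\gamma<\varepsilon/2$, and apply Lemma 4 with $A=k$. We repeatedly use the following consequence of Lagrange interpolation.

(P) Suppose that a polynomial in one or two variables has degree at most $d$ in each. If it is bounded by $x$ whenever its arguments belong to $\{1,1/2,\dots,1/(d+1)\}$, then its coefficients are at most $C_dx$ in modulus.

*Proof of part (i).* Group the terms of $E\int\omega\,dF_N^{\otimes d}$ according to which indices coincide. This shows that it is a polynomial in $1/N$ of degree less than $d$, with constant term $\int\omega\,dF^{\otimes d}$. Lemmas 1 and 4 therefore give a polynomial $\Pi$ of bounded degree such that, for all $m,N\in[m_0,n]$,

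$$EH(F_N,m,0)=\Pi\Big(\frac{m_0}m,\frac{m_0}N\Big)+O(n^{-A}),\qquad H(F,n,0)=\Pi\Big(\frac{m_0}n,0\Big)+O(n^{-A}).\tag{17}$$

The left sides are probabilities. Taking $m$ and $N$ to be bounded multiples of $m_0$ and using (P), we find that the coefficients of $\Pi$ are bounded, uniformly in $n$ and $u$.

Now return to the $m$ and $N$ of the theorem. The weights (1) extrapolate exactly every monomial whose two exponents are less than $k$. Every other monomial is $O((m_0/m)^k)$ at all the points involved. Hence

$$\sum_{i,j}v_iw_j\,EH(F_{jN},im,0)-H(F,n,0)=O\big((m_0/m)^k+n^{-A}\big)=O\big(\rho^{-24k}(mh)^{-k}\big).\tag{18}$$

Taking $\iota=1$ proves (i).

*Proof of part (ii).* The polynomial $\pi(F,1/n,\cdot)$ is bounded on $|\sigma|\le\rho^{10}$, so its derivative there is $O(\rho^{-10})$. Thus

$$|H(F,n,\sigma)-H(F,n,0)|\le C\rho^{-10}|\sigma|+Cn^{-A}.\tag{19}$$

This holds for all $\sigma>-1$, being trivial when $|\sigma|>\rho^{10}$. For $\iota=0$, the probability $P\{M_n\le u\}$ lies between the two values $H(F,n,\pm Cb_n)$. Now (18) and (19) prove (ii).

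*Proof of part (iii).* Fix an integer $p\ge1$, and let $m,N\in[m_0,n]$. Put $\Xi_N=H(F_N,m,0)$ and $\pi_N=\pi(F_N,1/m,0)$. In this part, $\|\cdot\|$ denotes the $L^{2p}$ norm. Lemmas 1 and 4 give $\|\Xi_N-\pi_N\|=O(n^{-A})$.

Let $u>u_0$. Replace $X_i$ by an independent copy $X_i'$, and use the same re-sampling indices for both data sets. The two processes $T$ agree except within distance $1$ of $X_i/h$ or $X_i'/h$.

Suppose that both empirical distributions belong to $\mathcal Q$. By (6), (7) and (12), the conditional probability that either process exceeds $u$ in modulus on those two intervals is at most $C\rho^{-1/2}h\rho^{-1/9}$. Thus the replacement changes $\Xi_N$ by $O(h/\rho)$ in norm. The martingale differences of $\Xi_N$ obey the same bound, and Burkholder's inequality gives

$$\|\pi_N-E\pi_N\|\le C\sqrt N\,h/\rho.$$

When $N$ is a bounded multiple of $m_0$, this is at most $C\rho^{-25}m_0^{-1/2}$.

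Keep $n$, $m$ and $u$ fixed. As above, $E(\pi_N-E\pi_N)^{2p}$ is a polynomial in $1/N$ of bounded degree, and this is true for all $N\ge1$. Replacing one observation changes $\pi_N$ by $O(1/N)$ as $N\to\infty$. The polynomial is therefore $O(N^{-p})$, and so it has no terms of degree less than $p$. By (P), for $N\ge m_0$,

$$E(\pi_N-E\pi_N)^{2p}\le C(m_0/N)^p\rho^{-50p}m_0^{-p}.$$

Hence $\|\Xi_N-E\Xi_N\|\le C\rho^{-25}N^{-1/2}$ for $m_0\le N\le n$. By Lemmas 1 and 2, this also holds for $u\le u_0$. By dominated convergence, it extends to one-sided limits in $u$.

Both $\Xi_N$ and $E\Xi_N$ are nondecreasing in $u$. Their uniform distance is thus at most $1/n$ plus the largest discrepancy among $O(n)$ one-sided limits, taken at the points where $E\Xi_N$ passes multiples of $1/n$ and at infinity. It follows that

$$\Big\|\sup_u|\Xi_N-E\Xi_N|\Big\|\le Cn^{1/(2p)}\rho^{-25}N^{-1/2}.$$

Apply this to the $k^2$ terms in (1). Markov's inequality shows that (iii) fails with probability $O(n^{1-p\varepsilon})$, and $p$ is arbitrary.

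*Proof of part (iv).* On the event $\{F_n\in\mathcal Q\}$, which does not depend on $u$, Lemma 4 and (P) show that $y\mapsto\pi(F_n,y/m_0,0)$ has bounded coefficients. Extrapolating in this one variable, as in (18), proves (iv). □

## 3 Examples and an application

### 3.1 The choice of m and k

Take $h=n^{-1/4}$ and $m=\lceil\sqrt n\,\rceil$. The square-root bound is of order $n^{-1/8}$ for these re-samples, and $n^{-3/8}$ for the full-size bootstrap, up to logarithms.

For the studentized statistic, Theorem 2 gives $n^{-1/4+\varepsilon}$ without extrapolation. With $k=2$ and $N=\lfloor n/2\rfloor$, the weights are $v=(2m/n-1,\,2-2m/n)$ and $w=(-1,2)$. The error is then $O(n^{-1/2+\varepsilon})$, both unconditionally and, with high probability, conditionally. With $k=8$, the unconditional error is $O(n^{-2+\varepsilon})$.

### 3.2 A confidence band

An unconditional approximation does not by itself control coverage. However, part (i) says that $\widehat R$ is almost unbiased, and independent copies of it can be used for calibration.

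Suppose that $(8k+1)km$ further independent observations from $F$ are available. For $m=o(n)$, they can be set aside at the cost of a vanishing fraction of the data. Split them into $8k+1$ equal blocks. From these, compute copies $\widehat R_0,\dots,\widehat R_{8k}$ of (1) with $N=m$.

Fix $\alpha\in(0,1)$, and put $\Delta=(mh)^{-1/4}$ and $u_\pm=\inf\{x:\widehat R_0(x)\ge1-\alpha\pm\Delta\}$. Define

$$\widehat p=\frac{1-\alpha-\widehat R_1(u_-)}{2\Delta}\sum_{j=1}^{8k}\prod_{i=2}^{j}\Big\{1-\frac{\widehat R_i(u_+)-\widehat R_i(u_-)}{2\Delta}\Big\},$$

where an empty product equals $1$. Let $\widehat u=u_+$ with probability $\widehat p$, truncated to $[0,1]$, and let $\widehat u=u_-$ otherwise. If either $u_\pm$ is not finite, put $\widehat u=0$.

**Theorem 3.** *Under the conditions of Theorem 2, with $n^\nu\le m\le n/k$, the band $f_n\pm\widehat u\sqrt{f_n/(nh)}$ covers $Ef_n$ on $[a,b]$ with probability*

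$$1-\alpha+O\big(n^\varepsilon(mh)^{-k}\big).$$

*It covers $f$ on $[a,b]$ with probability $1-\alpha+O(n^\varepsilon\{(mh)^{-k}+\sqrt{nh}\,b_n\})$.*

PROOF. We may take $\varepsilon$ small. Write $\widehat H(x)=P\{\widehat M_n\le x\}$ and $r_n=n^\varepsilon(mh)^{-k}$. By Theorem 2(i) and (iii), each event $\Omega_i=\{\sup|\widehat R_i-\widehat H|\le\Delta^{3/2}\}$ fails with negligible probability.

By Lemma 2, $\widehat H(u_0)$ and $1-\widehat H(\infty)$ are negligible. By (19), the jumps of $\widehat H$ are $O(n^{-k})$. On $\Omega_0$, the points $u_\pm$ are therefore finite and exceed $u_0$, and

$$\widehat H(u_\pm)=1-\alpha\pm\Delta+O(\Delta^{3/2}).\tag{20}$$

Condition on the zeroth block, with $\Omega_0$ holding, and put

$$\mu=\frac{1-\alpha-\widehat H(u_-)}{2\Delta}=\frac12+o(1),\qquad\kappa=1-\frac{\widehat H(u_+)-\widehat H(u_-)}{2\Delta}=O(\Delta^{1/2}).$$

On $\bigcap_i\Omega_i$ we have $\widehat p=1/2+o(1)$, and always $|\widehat p|\le n^C$. Truncation therefore has a negligible effect on the conditional mean of $\widehat p$. By independence of the blocks and Theorem 2(i), this mean equals

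$$\mu\sum_{j<8k}\kappa^j+O(r_n/\Delta),$$

where the sum starts at $j=0$. Since $\widehat u$ is independent of $\widehat M_n$, the conditional coverage probability is

$$\widehat H(u_-)+2\Delta(1-\kappa)\Big\{\mu\sum_{j<8k}\kappa^j+O(r_n/\Delta)\Big\}=1-\alpha-2\Delta\mu\kappa^{8k}+O(r_n).$$

As $\kappa^{8k}=O((mh)^{-k})$, the first claim follows.

Centering at $f$ instead of $Ef_n$ changes $\widehat M_n$ by at most $C\sqrt{nh}\,b_n$, outside an event of negligible probability. Since $u_\pm\ge1$ on $\Omega_0$, inequality (19) gives the second claim. □

By (20), both candidate critical values have level $1-\alpha+O(\Delta)$, so the randomization is only a small adjustment. If $f$ is infinitely differentiable near $[a,b]$, a kernel of sufficiently high order makes $\sqrt{nh}\,b_n$ smaller than any prescribed power of $n$. The band then covers $f$ itself to any prescribed polynomial accuracy.

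**Concluding Remarks.** Theorem 2 asks less of the density and the bandwidth than Theorem 1, but more of the kernel. We do not prove these rates for kernels that are only $C^1$, and we claim no matching lower bounds. The results concern exact bootstrap distributions, so Monte Carlo error must be added in an implementation. The constants depend on $k$ and $\varepsilon$, and finite-sample performance has not been examined.
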